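\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\g}{\mathtt{g}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{GPS-denied Navigation with Sparse or No Landmark Fixes: Minimax Estimation of the Gravity Magnitude}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hashim's stochastic observer on $\mathbb{SE}_2(3)$ estimates gravity on a bounded flight from a noisy inertial measurement unit (IMU) and three landmarks. This paper determines how far the landmark requirement can be relaxed, and at what cost. The IMU has white noise and no bias, and the speed and specific force are bounded. We show that the magnitude of gravity can be estimated consistently with no landmarks, at every noise level. As the flight time $T$ grows, the minimax root-mean-square error has exact order $(\log T)^{-4}$ if position is also bounded, and $(\log T)^{-2}$ if it is not. The lower bound holds even with a perfect accelerometer, and even with exact pose fixes spaced a sufficiently large multiple of $\log T$ apart. For noise below the natural scale of the motion, and after an initial transient, we determine the landmark-free error at finite $T$ up to absolute constants. It passes through a regime of order $T^{-4/11}$ or $T^{-2/7}$. The upper bounds come from an explicit recursive estimator. The lower bounds come from flights that hide half turns of heading in the gyroscope noise.
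\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} accelerometer responds to the difference between acceleration and gravity, and navigation filters rely on an aiding sensor to separate the two. With landmark aiding, the invariant extended Kalman filter is locally stable \cite{barrau}, and hybrid observers on $\mathbb{SE}_2(3)$ are globally exponentially stable in the absence of noise \cite{wang}. Hashim \cite{hashim} modeled the IMU noise by Brownian motion, added gravity to the estimated quantities, and stated an ultimate mean-square bound on the errors. More recent observers also carry a gravity state and dispense with a known map \cite{bough1,bough2}, but they still need a camera.

The analysis in \cite{hashim} has three hypotheses: Brownian IMU noise, a bounded navigation state, and exact measurements of three non-collinear landmarks. That paper also reports good performance at a low sampling rate. Boundedness enters it only through constants in the proof, yet boundedness carries information, since it forces the acceleration to average to zero. This suggests asking how well gravity can be estimated as the landmark fixes become rare or disappear. Without landmarks, a rigid rotation of the entire flight changes the direction of gravity and leaves the data unchanged. The quantity to be estimated is therefore the magnitude.

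The closest earlier work lies in three areas. In moving-base gravimetry, Browne \cite{browne} identified the second-order error that horizontal accelerations cause in the measured magnitude. Strapdown scalar gravimetry removes the vehicle's acceleration with satellite positioning \cite{wei}. In attitude estimation, averaging the accelerometer in a gyroscope-propagated frame is an established way to exploit bounded velocity \cite{vqf}, and Cram\'er--Rao bounds are available \cite{bonnabel}. In statistics, nonstandard polynomial rates arise for quadratic functionals \cite{donoho,ingster}, and logarithmic rates for the mass of an atom under Gaussian deconvolution \cite{gugushvili}. Our lower bound uses the method of moment-matched priors \cite{lepski,cai}. The difficulty specific to navigation is to realize such priors by exact rigid-body motions that stay bounded and agree at every fix. We know of no earlier minimax rate for gravity estimation from an unaided IMU.

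Let $T$ be the flight time, $\Delta$ the time between fixes, $q^2$ the gyroscope noise intensity, $\rho$ the position bound and $g_0$ the nominal gravity. For deterministic flights with bounded speed and specific force, and a bias-free IMU, we prove the following.
\begin{enumerate}
\item Landmarks are unnecessary for the magnitude. At every noise level, the landmark-free minimax error is within absolute constants of
\[
\frac{\rho^2q^8}{g_0(\log T)^4}
\]
for all large $T$, when $\rho<\infty$ (Theorem~\ref{thm:log}).
\item There is a critical camera period of order $q^{-2}\log T$. For large $T$, fixes spaced a large multiple of it apart do not improve this order. Fixes spaced a small multiple of it apart give a polynomial rate (Theorem~\ref{thm:log}).
\item For moderate noise, and after a transient, one formula bounds the minimax error from both sides for every $\Delta$ (Theorem~\ref{thm:main}). The two sides agree up to an absolute factor when $\Delta\le q^{-2}$ and when there are no landmarks. In between they contain a term exponential in $q^2\Delta$, and the constants in the two exponents differ.
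\end{enumerate}
The lower bounds apply to all estimators of the gravity vector or its magnitude, and hence to any sampled implementation of the observer in \cite{hashim}. No result of \cite{hashim} is used in the proofs.

Section~\ref{sec:problem} sets up the model. Section~\ref{sec:upper} constructs the estimators, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:rates} combines them. Section~\ref{sec:num} gives numerical values and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:problem}

\subsection{Preliminaries}

We write $e_1,e_2,e_3$ for the standard basis and $[x]_\times y=x\times y$. The rotations about $e_2$ and $e_3$ are $R_y(\cdot)$ and $R_z(\cdot)$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_1$ is the $L^1$ norm. The letters $c$ and $C$ denote positive \emph{absolute} constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

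Total variation distance and chi-square divergence are denoted by $\TV$ and $\chi^2$. We use three standard facts \cite{tsybakov}. First, $\TV\le\frac12\sqrt{\chi^2}$. Second, $1+\chi^2$ is multiplicative over product laws. Third, two signals observed in white noise of intensity $q^2$ give laws with $\TV\le1/2$ if their $L^2$ distance is at most $q$.

\begin{lem}[Le Cam]\label{lem:lecam}
If $\TV(\mathbb{P}^0,\mathbb{P}^1)\le1/2$, then for all numbers $\gamma^0,\gamma^1$ and every statistic $\hat\gamma$,
\[
\max_{k=0,1}\E^k(\hat\gamma-\gamma^k)^2\ge(\gamma^0-\gamma^1)^2/8 .
\]
\end{lem}
\begin{proof}
Integrate $\sum_k(\hat\gamma-\gamma^k)^2\ge(\gamma^0-\gamma^1)^2/2$ against $\min\{\mathbb{P}^0,\mathbb{P}^1\}$, which has mass at least $1/2$.
\end{proof}

The next lemma, proved in the Appendix, shows that Gaussian noise can hide the parity of a number of half turns.

\begin{lem}\label{lem:parity}
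Let $v>0$ and $k=\max\{1,\lfloor v/10\rfloor\}$. Let $K^+$ and $K^-$ be ${\rm Binomial}(k,1/2)$ variables conditioned to be even and odd, respectively. Let $p_\pm$ be the density of $\pi K^\pm$ plus independent $\mathcal N(0,v)$ noise. Then $\TV(p_+,p_-)\le2^{1-v/10}$.
\end{lem}

\subsection{Measurements and Dynamics}

A \emph{flight} on $[0,T]$ is a deterministic solution of
\begin{equation}\label{eq:dyn}
\dot R=R[\Omega]_\times,\qquad \dot P=V,\qquad \dot V=Ra+\g ,
\end{equation}
where $R\in\mathbb{SO}(3)$, the inputs $\Omega$ and $a$ are bounded and measurable, and $\g\in\mathbb R^3$ is constant. The initial state, the inputs and $\g$ are unknown. Put $\gamma=\|\g\|$.

\begin{assum}\label{as:flight}
For given $\nu,g_0>0$ and $\rho\in[\nu^2/g_0,\infty]$,
\[
\|P\|\le\rho,\quad\|V\|\le\nu,\quad\|a\|\le2g_0,\quad g_0/2\le\gamma\le2g_0 .
\]
\end{assum}

The bounds $\rho$ and $\nu$ play the role of the constants $c_P$ and $c_V$ in \cite{hashim}. The value $\rho=\infty$ leaves the position free.

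\begin{assum}\label{as:imu}
The IMU delivers
\begin{equation}\label{eq:imu}
dY_\Omega=\Omega\,dt+\mathcal Q_\Omega\,d\beta_\Omega,\qquad
dY_a=a\,dt+\mathcal Q_a\,d\beta_a ,
\end{equation}
where $\beta_\Omega,\beta_a$ are independent standard Brownian motions in $\mathbb R^3$. The matrices $\mathcal Q_\Omega(t),\mathcal Q_a(t)$ are deterministic, measurable and unknown. They satisfy $\|\mathcal Q_\Omega\|\le q$ and $\|\mathcal Q_a\|\le q_a$ for given $q>0$ and $q_a\ge0$.
\end{assum}

\begin{assum}\label{as:cam}
At the times $0,\Delta,2\Delta,\dots$ in $[0,T]$, the vectors $y_i=R^\top(p_i-P)$ are measured exactly for at least three known non-collinear landmarks $p_i$. The value $\Delta=\infty$ means that no landmark is ever measured.
\end{assum}

Each such \emph{fix} is equivalent to an exact reading of $(R,P)$.

\subsection{Error Criterion and Scales}

\begin{defn}
The minimax error is
\[
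\cE(T,\Delta)=\inf_{\hat\gamma}\ \sup\ \big(\E(\hat\gamma-\gamma)^2\big)^{1/2}.
\]
The infimum is over all measurable functions of the data on $[0,T]$. The supremum is over the flights and noise matrices allowed by Assumptions \ref{as:flight} and \ref{as:imu}.
\end{defn}

Since $|\,\|\hat\g\|-\gamma|\le\|\hat\g-\g\|$, this is also a lower bound for estimators of the vector $\g$.

From now on, time is measured in units of $\nu/g_0$ and length in units of $\nu^2/g_0$. Thus $\nu=g_0=1$, $\rho\ge1$ and $\|\ddot P\|\le4$. The conditions $q\le1$ and $q_a\le1$, when imposed, read $q^2\le g_0/\nu$ and $q_a^2\le g_0\nu$ in physical units. Define
\begin{align}
b(L)&=\min\{1,\ 1/L,\ \rho/L^2\},\label{eq:b}\\
\Phi(L)&=q^2\,(L^3/T)^{1/2}\exp(q^2L),\qquad\Phi(\infty)=\infty,\label{eq:Phi}\\
F&=(q_a+q\min\{1,\Delta\})/\sqrt T .\label{eq:F}
\end{align}
Up to a constant, $b(L)$ is the largest acceleration that can be sustained for a time $L$. Note that $b(rL)\ge r^{-2}b(L)$ for $r\ge1$. The function $b$ is continuous and nonincreasing, while $\Phi$ increases continuously from $0$ to $\infty$. Hence there is a unique $L_T$ with
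\begin{equation}\label{eq:LT}
b(L_T)^2=\Phi(L_T)=:B_T .
\end{equation}

\section{Stochastic Gravity Estimator}\label{sec:upper}

Call $w\ge0$ a \emph{window of scale $h$} if it is Lipschitz, vanishes outside an interval $(t_0,t_1)\subset[0,T]$ of length at most $3h$, and satisfies
\[
\textstyle\int w=1,\qquad w\le1/h,\qquad\|\dot w\|_1\le2/h .
\]
For each window we run the It\^o equations
\begin{equation}\label{eq:filter}
\begin{cases}
d\zeta=\zeta\times dY_\Omega+w\,dY_a, & \zeta(t_0)=0,\\
dU=2w\,\zeta^\top dY_a, & U(t_0)=0 .
\end{cases}
\end{equation}
The first equation is a weighted form of IMU preintegration \cite{lupton}, and its It\^o interpretation is essential. For $\mathcal Q_\Omega=q\mathbf I_3$, integration by exact rotations would add the drift $-q^2\zeta$ and bias the result. The solution of \eqref{eq:filter} is a function of the observed path \cite{karandikar}, so it requires no knowledge of $\mathcal Q_\Omega$ or $\mathcal Q_a$.

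\begin{lem}\label{lem:ito}
Let $d=\int w\ddot P\,dt$, $m=d-\g$ and $\kappa=q^2h+q_a^2/h$. At $t=t_1$,
\begin{align}
\E R\zeta&=m,\qquad \E\|R\zeta-m\|^2\le C\kappa e^{6q^2h},\label{eq:lin}\\
\E U&=\|m\|^2,\quad \Var U\le C\Big[\frac{q^2+q_a^2}{h}+\kappa^2e^{6q^2h}\Big].\label{eq:quad}
\end{align}
Windows on disjoint intervals give independent outputs.
\end{lem}
\begin{proof}
Put $m_t=\int_{t_0}^twRa$, so that $m_{t_1}=m$ and $\|m_t\|\le2$. Put $dM_\Omega=R\mathcal Q_\Omega d\beta_\Omega$ and $dM_a=R\mathcal Q_ad\beta_a$. These are independent martingales with covariance rates at most $q^2\mathbf I_3$ and $q_a^2\mathbf I_3$. In the equation for $\xi=R\zeta$ the terms in $\Omega$ cancel, leaving
\[
d\xi=dm_t+\xi\times dM_\Omega+w\,dM_a .
\]
Thus $\eta=\xi-m_t$ is a zero-mean martingale, and $u(t)=\E\|\eta\|^2$ satisfies $\dot u\le2q^2(4+u)+3q_a^2w^2$. Since $\int w^2\le1/h$, Gronwall's inequality gives $\sup u\le24\kappa e^{6q^2h}$. This proves \eqref{eq:lin}.

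Next, $U(t_1)=\|m\|^2+2\int\eta^\top dm_t+2\int w\xi^\top dM_a$. Integration by parts gives $\int\eta^\top dm_t=\int(m-m_t)^\top d\eta$, so
\begin{align*}
U(t_1)-\|m\|^2={}&2\int\big((m-m_t)\times\xi\big)^\top dM_\Omega\\
&+2\int w\,(m+\eta)^\top dM_a .
\end{align*}
The right side has mean zero. By the It\^o isometry and $\|m-m_t\|\le2$,
\begin{align*}
\Var U\le{}&4q^2\int\big(\|m\times m_t\|^2+4u\big)dt\\
&+4q_a^2\int w^2(4+u)\,dt .
\end{align*}
To bound the cross product, write $m_t=d_t-W_t\g$, where $W_t=\int_{t_0}^tw\le1$ and $d_t=w(t)V(t)-\int_{t_0}^t\dot wV$. Then $\|d_t\|\le3/h$, and
\[
\|m\times m_t\|=\|m\times(d_t-W_td_{t_1})\|\le12/h .
\]
This proves \eqref{eq:quad}. Finally, the flight is deterministic, so the outputs depend only on the Brownian increments on $(t_0,t_1)$.
\end{proof}

\subsection{Estimator without Landmarks}

Let $T=(N+1)h$ with an integer $N\ge2$. Let $S$ be the quadratic B-spline, that is, the threefold convolution of the indicator of $[0,1]$. For $1\le j\le N-1$ set
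\[
w_j(t)=\frac1hS\Big(\frac th-j+1\Big),\qquad\lambda_j=\frac{6j(N-j)}{N^3-N},
\]
and set $\lambda_j=0$ for all other $j$. Each $w_j$ is a window of scale $h$, and $\sum_j\lambda_j=1$. With $U_j$ the output of \eqref{eq:filter} for $w_j$, define
\begin{equation}\label{eq:est}
\Gamma=\sum_j\lambda_jU_j,\qquad\hat\gamma=\sqrt{\max\{\Gamma,0\}} .
\end{equation}
At most three windows are active at a time, so the estimator is recursive with thirteen scalar states. Write
\[
G(h)=\frac{q+q_a}{\sqrt T}+\Big(q^2h+\frac{q_a^2}h\Big)\sqrt{\frac hT}\;e^{3q^2h}.
\]

\begin{thm}\label{thm:free}
Under Assumptions \ref{as:flight} and \ref{as:imu}, the estimator \eqref{eq:est} satisfies
\[
\big(\E(\hat\gamma-\gamma)^2\big)^{1/2}\le C\big[b(T)+b(h)^2+G(h)\big].
\]
\end{thm}
\begin{proof}
Since $\gamma\ge1/2$, we have $|\hat\gamma-\gamma|\le2|\Gamma-\gamma^2|$. Put $d_j=\int w_j\ddot P$ and $\bar w=\sum_j\lambda_jw_j$. By Lemma~\ref{lem:ito},
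\begin{equation}\label{eq:bias}
\E\Gamma-\gamma^2=-2\g^\top\!\!\int\bar w\ddot P\,dt+\sum_j\lambda_j\|d_j\|^2 .
\end{equation}
Integrating by parts zero, one or two times, and using $\|\ddot S\|_1=4$, gives $\|d_j\|\le4b(h)$.

The sequence $\lambda_j$ is unimodal, with $\max_j\lambda_j\le3/(N+1)=3h/T$. Differentiating a B-spline series takes differences of its coefficients, so
\begin{align*}
\|\dot{\bar w}\|_1&\le h^{-1}\textstyle\sum_j|\lambda_j-\lambda_{j-1}|\le6/T,\\
\|\ddot{\bar w}\|_1&\le h^{-2}\textstyle\sum_j|\lambda_{j+1}-2\lambda_j+\lambda_{j-1}|\\
&=24/(h^2N(N+1))\le36/T^2 .
\end{align*}
Both $\bar w$ and $\dot{\bar w}$ vanish at $0$ and $T$. Hence $\|\int\bar w\ddot P\|\le36\,b(T)$, and \eqref{eq:bias} is at most $C[b(T)+b(h)^2]$ in absolute value.

The $U_j$ are independent within each residue class of $j$ modulo $3$. Therefore
\[
\Var\Gamma\le3\sum_j\lambda_j^2\Var U_j\le\frac{9h}T\max_j\Var U_j ,
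\]
which is at most $CG(h)^2$ by \eqref{eq:quad}.
\end{proof}

\subsection{Estimator with Landmarks}

Let $2\Delta\le T$. For $1\le j\le\lfloor T/\Delta\rfloor-1$, let $w_j$ be the triangular window of unit mass on $[(j-1)\Delta,(j+1)\Delta]$, which has scale $\Delta$. Write $R_j,P_j$ for the pose at time $j\Delta$. As in closed-form visual-inertial initialization \cite{martinelli}, the fixes eliminate the velocity:
\[
d_j=\textstyle\int w_j\ddot P=(P_{j+1}-2P_j+P_{j-1})/\Delta^2
\]
is known. With $\zeta_j,U_j$ the outputs of \eqref{eq:filter}, put
\[
\hat\g_j=d_j-R_{j+1}\zeta_j,\qquad
\Gamma_j=U_j-2d_j^\top R_{j+1}\zeta_j+\|d_j\|^2 .
\]
Let $\hat\g$ and $\Gamma$ be their averages over $j$, and let $\hat\gamma=\sqrt{\max\{\Gamma,0\}}$.

\begin{thm}\label{thm:fix}
Under Assumptions \ref{as:flight}--\ref{as:cam} with $2\Delta\le T$,
\begin{equation}\label{eq:vec}
\E\|\hat\g-\g\|^2\le C(q_a^2+q^2\Delta^2)e^{6q^2\Delta}/T .
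\end{equation}
If also $\Delta\ge1$, then $\E(\hat\gamma-\gamma)^2\le CG(\Delta)^2$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:ito}, $\E\hat\g_j=\g$ and $\E\Gamma_j=\gamma^2$. There are at least $T/(3\Delta)$ windows, and those with indices of equal parity are independent. Averaging thus multiplies the largest variance by at most $6\Delta/T$, and \eqref{eq:vec} follows from \eqref{eq:lin}.

Since $\|d_j\|\le2/\Delta$, we have $\Var\Gamma_j\le2\Var U_j+C\kappa\Delta^{-2}e^{6q^2\Delta}$. Let $\Delta\ge1$. If $q^2\Delta\le1$, the last term is at most $C(q^2+q_a^2)/\Delta$. Otherwise $\kappa>1$, and it is at most $C\kappa^2e^{6q^2\Delta}$. So $\Gamma_j$ obeys the variance bound in \eqref{eq:quad}, and the second claim follows.
\end{proof}

\section{Lower Bound for All Estimators}\label{sec:lower}

The flights below keep a constant thrust and pitch in steps of equal size. Between steps they yaw slowly through a whole number of half turns. An odd number of half turns reverses the effect of the following steps, and the gyroscope cannot read the parity. It therefore cannot tell whether two steps add or cancel. This changes the average vertical thrust, and with it the value of gravity that keeps the flight bounded.

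\begin{thm}\label{thm:lower}
Let Assumptions \ref{as:flight}--\ref{as:cam} hold, with $\Delta\in(0,\infty]$.
\begin{enumerate}
\item For all $q>0$, $q_a\ge0$ and $0<L\le\min\{\Delta,T\}$,
\begin{equation}\label{eq:lower}
\cE(T,\Delta)\ge c\min\{b(L)^2,\ \Phi(L/2000)\}.
\end{equation}
\item If $q,q_a\le1\le T$, then $\cE(T,\Delta)\ge cF$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\mathcal Q_\Omega=q\mathbf I_3$ and $\mathcal Q_a=q_a\mathbf I_3$. For finite $\Delta$, replace $L$ by $\Delta/\lceil\Delta/L\rceil\in[L/2,L]$. It then suffices to prove \eqref{eq:lower} with $\Phi(L/1000)$, assuming that every fix occurs at a multiple of $L$.

\emph{Step 1: two pitch profiles.}
Divide the block $[0,L]$ into $33$ slots of length $\tau=L/33$. The slots alternate between \emph{pauses}, numbered $0,\dots,16$, and \emph{steps}, numbered $1,\dots,16$. Let
\[
\alpha^0=(+,-,+,-),\qquad\alpha^1=(+,+,-,-),
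\]
and define $\sigma^k=(\alpha^k,-\alpha^k,-\alpha^k,\alpha^k)\in\{\pm1\}^{16}$. Fix $0<\theta\le b(L)/3$. Let $\phi^k$ be the continuous function that starts at $0$, is constant on pauses, and has slope $\sigma^k_i\theta/\tau$ on step $i$.

Each $\phi^k$ consists of four copies of a symmetric bump, with signs $+,-,-,+$. Consequently
\[
|\phi^k|\le2\theta,\quad\phi^k(L-t)=\phi^k(t),\quad\textstyle\int_0^L\sin\phi^k=0 .
\]
Put $\gamma^k=L^{-1}\int_0^L\cos\phi^k\in[1/2,1]$. We have $|\phi^1|\ge|\phi^0|$ everywhere. On the central pause of each bump, $|\phi^1|=2\theta$ and $\phi^0=0$. Hence
\begin{equation}\label{eq:gap}
\gamma^0-\gamma^1\ge\tfrac4{33}(1-\cos2\theta)\ge\theta^2/5 .
\end{equation}

\emph{Step 2: the flights.}
For a sign $\varepsilon$ and a Lipschitz yaw angle $\psi(t)$ with $\psi(0)=0$, set
\[
R=R_y(\varepsilon\phi^k)R_z(\psi),\quad a=e_3,\quad\g=-\gamma^ke_3,
\]
and $P(0)=V(0)=0$. Then
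\begin{align}
\ddot P&=(\varepsilon\sin\phi^k,\ 0,\ \cos\phi^k-\gamma^k)^\top,\nonumber\\
\Omega&=\varepsilon\dot\phi^kR_z(\psi)^\top e_2+\dot\psi\,e_3 .\label{eq:omega}
\end{align}
The acceleration has zero mean and is symmetric about $L/2$, so $V(L)=P(L)=0$. Also $\|\ddot P\|\le3\theta\le b(L)$, which gives $\|V\|\le1$ and $\|P\|\le\rho$. Assumption~\ref{as:flight} holds.

We now choose $\varepsilon$ and $\psi$ at random. Let $\delta_0,\dots,\delta_{16}$ be independent uniform signs, and put $\varepsilon=\delta_{17}=\delta_0$. Given these signs, draw $K_0,\dots,K_{16}$ independently. The variable $K_i$ has the law of $K^+$ if $\delta_i=\delta_{i+1}$ and of $K^-$ otherwise, where $v=q^2\tau$ in Lemma~\ref{lem:parity}. Let $\psi$ be constant on steps, and let it increase at a constant rate by $\pi K_i$ on pause $i$.

On step $i$ we have $\cos\psi=\delta_0\delta_i$. Thus \eqref{eq:omega} becomes
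\begin{equation}\label{eq:omega2}
\Omega=\begin{cases}
\delta_i\sigma^k_i(\theta/\tau)\,e_2&\text{on step }i,\\
(\pi K_i/\tau)\,e_3&\text{on pause }i .
\end{cases}
\end{equation}
Moreover $\cos\psi(L)=\delta_0\delta_{17}=1$, so $R(L)=\mathbf I_3$.

Concatenate $n=\lceil T/L\rceil\le2T/L$ independent blocks of type $k$, and stop at time $T$. This gives a finitely supported prior on admissible flights, all of which have $\gamma=\gamma^k$. Every fix reads $(R,P)=(\mathbf I_3,0)$, and $a\equiv e_3$ under both priors. Only the gyroscope can distinguish them.

\emph{Step 3: information in one block.}
Let $x_i$ be the increment of $e_2^\top Y_\Omega$ over step $i$, divided by $q\sqrt\tau$. Let $z_i$ be the increment of $e_3^\top Y_\Omega$ over pause $i$. By \eqref{eq:omega2}, these variables are independent given $(\delta,K)$, with
\[
x_i\sim\mathcal N(\delta_i\sigma_i^k\sqrt s,\,1),\quad z_i\sim\mathcal N(\pi K_i,\,v),\quad s=\frac{\theta^2}{q^2\tau}.
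\]
The remaining data consist of Brownian bridges and pure-noise components. They are independent of $(x,z)$, and their law does not depend on the flight. Let $\mathbb P^k$ be the law of $(x,z)$.

The law of $z$ does not depend on $k$. Let $\mathbb Q$ be the law under which $z$ has this distribution and, independently, the $x_i$ are independent with law $\frac12\mathcal N(\sqrt s,1)+\frac12\mathcal N(-\sqrt s,1)$. The density of $\mathcal N(\pm\sqrt s,1)$ relative to this mixture is $1\pm t_i$, where $t_i=\tanh(\sqrt s\,x_i)$. Since $x$ and $z$ are independent given $\delta$,
\[
\frac{d\mathbb P^k}{d\mathbb Q}=\sum_{I\subset\{1,\dots,16\}}\mu_I(z)\prod_{i\in I}\sigma^k_it_i ,
\]
where $\mu_I(z)=\E[\prod_{i\in I}\delta_i\mid z]$. Under $\mathbb Q$ the $t_i$ are independent and centered, so the terms of this sum are orthogonal. Hence
\begin{equation}\label{eq:chi}
\chi^2(\mathbb P^k,\mathbb Q)=\sum_{I\ne\emptyset}r^{|I|}\,\E\mu_I^2 ,
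\end{equation}
where $r=\E_{\mathbb Q}t_1^2\le\min\{1,s(1+s)\}\le2s$.

Two symmetries control \eqref{eq:chi}. First, reversing all the signs $\delta_i$ leaves the law of $z$ unchanged. So $\mu_I=0$ when $|I|$ is odd.

Second, fix $i\in I$ and let $\delta'$ be $\delta$ with $\delta_i$ reversed. This reverses $\prod_{j\in I}\delta_j$ and changes the conditional laws of $z_{i-1}$ and $z_i$ only. Write $p(z|\delta)$ for the conditional density of $z$, and pair $\delta$ with $\delta'$. Lemma~\ref{lem:parity} gives
\begin{align*}
\E\mu_I^2\le\E|\mu_I|&=\int\Big|\E_\delta\Big[p(z|\delta)\prod_{j\in I}\delta_j\Big]\Big|\,dz\\
&\le\max_\delta\TV\big(p(\cdot|\delta),p(\cdot|\delta')\big)\le4\cdot2^{-v/10}.
\end{align*}
Fewer than $2^{15}$ sets contribute to \eqref{eq:chi}, and each has $|I|\ge2$. Therefore
\[
\chi^2(\mathbb P^k,\mathbb Q)\le2^{19}s^2\,2^{-v/10}\le\frac{C\theta^4}{q^4L^2}\,e^{-q^2L/500}.
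\]

\emph{Step 4: proof of 1).}
The last bound yields
\[
n\,\chi^2(\mathbb P^k,\mathbb Q)\le C\theta^4/\Phi(L/1000)^2 .
\]
Choose $\theta^2=c\min\{b(L)^2,\Phi(L/1000)\}$, with $c\le1/9$ so small that this is at most $1/5$. Over $n$ blocks, the divergence from $\mathbb Q^{\otimes n}$ is then at most $e^{1/5}-1<1/4$. Each data law is within $1/4$ of $\mathbb Q^{\otimes n}$ in total variation, so the two are within $1/2$ of each other. Stopping at time $T$ cannot increase this distance. The worst-case risk is at least the average risk under either prior, so Lemma~\ref{lem:lecam} and \eqref{eq:gap} give $\cE\ge\theta^2/15$.

\emph{Step 5: proof of 2).}
For $q_a>0$, compare two hovering flights with $R=\mathbf I_3$, $P=0$ and $a=-\g=\gamma e_3$, where $\gamma\in\{1,1+q_a/\sqrt T\}$. Their accelerometer signals are at $L^2$ distance $q_a$. Lemma~\ref{lem:lecam} gives $\cE\ge cq_a/\sqrt T$.

Next take $L=\Delta/\lceil\Delta\rceil$, or $L=1$ if $\Delta=\infty$. Then $\min\{1,\Delta\}/2\le L\le1$ and $b(L)=1$. Repeat the profile $\phi^0$ with $\varepsilon=1$ and $\psi\equiv0$, at the two amplitudes
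\[
\theta=1/6,\qquad\theta'=1/6+q\tau/\sqrt T\le1/3 .
\]
These flights have the same fixes and the same specific force. Their angular velocities are at $L^2$ distance at most $q$. The pitch magnitude equals the amplitude on eight pauses per block, so their gravities differ by at least $\frac8{33}(\cos\theta-\cos\theta')\ge cqL/\sqrt T$. A last application of Lemma~\ref{lem:lecam} completes the proof.
\end{proof}

\section{Minimax Error}\label{sec:rates}

\subsection{Finite Flight Time}

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:flight}--\ref{as:cam} hold with $q,q_a\le1$, and let
\begin{equation}\label{eq:T}
T\ge\max\big\{2,\ \min\{q^{-2},(\rho/q)^{2/3}\}\big\}.
\end{equation}
Then, for every $\Delta\in(0,\infty]$,
\begin{align}
\cE(T,\Delta)&\ge c\big[F+\min\{B_T,\Phi(\Delta/2000)\}\big],\label{eq:mainlow}\\
\cE(T,\Delta)&\le C\big[F+\min\{B_T,\Phi(3\Delta)\}\big].\label{eq:mainup}
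\end{align}
In particular, $\cE(T,\Delta)\asymp(q+q_a)/\sqrt T+B_T$ whenever $\Delta\ge2000L_T$, which includes the case of no landmarks.
\end{thm}
\begin{proof}
Condition \eqref{eq:T} gives $b(T)\le q/\sqrt T$, and so $\Phi(T)\ge q^2T\ge b(T)^2$. Also $\Phi(1/2)<1=b(1/2)^2$. Hence $1/2\le L_T\le T$.

For the lower bound, use \eqref{eq:lower} with $L=\min\{\Delta,T,2000L_T\}$. Then $b(L)^2\ge cB_T$ and
\[
\Phi(L/2000)=\min\{\Phi(\Delta/2000),\ \Phi(T/2000),\ B_T\}.
\]
The middle entry is at least $cq^2T$. If $q^2T\ge1$, then $q^2T\ge B_T$ because $B_T\le1$. Otherwise $B_T\le\Phi(T)\le e\,q^2T$. In both cases $\Phi(T/2000)\ge cB_T$. Together with part 2) of Theorem~\ref{thm:lower}, this proves \eqref{eq:mainlow}.

For the upper bound, first note that
\begin{equation}\label{eq:G}
G(h)\le C\big[(q+q_a)/\sqrt T+\Phi(3h)\big]\quad\text{for }h\ge1/8 .
\end{equation}
Indeed, if $q^2h\le1$, the term of $G$ containing $q_a^2$ is at most $Cq_a/\sqrt T$. If $q^2h>1$, then $q_a^2/h\le8q^2h$.

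If $\Delta<1$, then \eqref{eq:vec} gives $\cE\le CF$. Let $\Delta\ge1$, so that $F=(q+q_a)/\sqrt T$. Apply Theorem~\ref{thm:free} with
\[
h=T/\lceil3T/L_T\rceil\in[L_T/4,\,L_T/3].
\]
Since $b(h)\le16b(L_T)$, inequality \eqref{eq:G} gives $\cE\le C[F+B_T]$. If $\Delta\le T/2$, Theorem~\ref{thm:fix} and \eqref{eq:G} also give $\cE\le C[F+\Phi(3\Delta)]$. If $\Delta>T/2$, then $\Phi(3\Delta)\ge\Phi(L_T)=B_T$. This proves \eqref{eq:mainup}.
\end{proof}

The term $B_T$ is explicit over a long range of flight times. If $T\le\max\{q^{-10},\rho^{-4}q^{-18}\}$, then $\Phi(q^{-2})\ge b(q^{-2})^2$, and so $q^2L_T\le1$. The exponential in \eqref{eq:LT} then lies between $1$ and $e$. Solving for the two branches of $b$ gives
\begin{equation}\label{eq:poly}
B_T\asymp\min\Big\{\Big(\frac{q^4}T\Big)^{2/7},\ \rho^{6/11}\Big(\frac{q^4}T\Big)^{4/11}\Big\}.
\end{equation}
Both entries decay more slowly than $T^{-1/2}$.

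\subsection{Long Flights at Any Noise Level}

\begin{thm}\label{thm:log}
Let Assumptions \ref{as:flight}--\ref{as:cam} hold with arbitrary $q>0$ and $q_a\ge0$, and put $\ell=q^{-2}\log T$. There is a $T_0$, depending only on $q,q_a,\rho$, such that the following hold for $T\ge T_0$.
\begin{enumerate}
\item If $1000\ell\le\Delta\le\infty$, then
\[
\cE(T,\Delta)\asymp\begin{cases}
\rho^2q^8/(\log T)^4,&\rho<\infty,\\
q^4/(\log T)^2,&\rho=\infty .
\end{cases}
\]
The estimator \eqref{eq:est} attains this order without any fixes.
\item If $\Delta\le\ell/13$, then $\cE(T,\Delta)\le T^{-1/4}$.
\end{enumerate}
\end{thm}
\begin{proof}
For large $T$, the expression in 1) equals $b(\ell)^2$. Apply Theorem~\ref{thm:free} with $h=T/\lceil7T/\ell\rceil\in[\ell/8,\ell/7]$. Then $e^{3q^2h}\le T^{3/7}$, so $b(T)+G(h)$ decays like a power of $T$, while $b(h)\le64b(\ell)$. This proves the upper bound.

For the lower bound, use \eqref{eq:lower} with $L=1000\ell$. Then $b(L)\ge10^{-6}b(\ell)$, and $\Phi(L/2000)=q^2(\ell/2)^{3/2}\to\infty$.

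For 2), inequality \eqref{eq:vec} bounds the mean-square error by $C(q_a^2+q^2\ell^2)T^{-7/13}$. This is below $T^{-1/2}$ for large $T$.
\end{proof}

\begin{rem}
The flights behind the logarithmic bound are gentle. Their thrust is constant, their tilt tends to zero, and by \eqref{eq:omega2} their angular rate is below $q^2$ for large $T$.

Noise on the yaw axis alone suffices for that bound. If $\mathcal Q_\Omega={\rm diag}(0,0,q)$, the pitch increments reveal $\delta_i\sigma_i^k$ exactly, and Step~3 holds with $t_i$ equal to these signs and $r=1$. It gives $\chi^2\le2^{17}e^{-q^2L/500}$. For $L$ between $500\ell$ and $1000\ell$ we then have $n\chi^2\to0$, so $\theta=b(L)/3$ is allowed.
\end{rem}

\section{Numerical Values}\label{sec:num}

Table~\ref{tab:num} evaluates the terms of Theorem~\ref{thm:main} for a flight without landmarks. It omits the absolute constants and is not a simulation. The noise added to the IMU data in \cite{hashim} has standard deviations $0.12$ rad/s and $0.11$ m/s$^2$. At $200$ Hz these correspond to $q^2=7.2\times10^{-5}$ s$^{-1}$ and $q_a^2=6.05\times10^{-5}$ m$^2$s$^{-3}$. We take $\rho=3$ m, $\nu=1$ m/s and $g_0=9.81$ m/s$^2$, for which \eqref{eq:T} holds after about $50$ s.

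\begin{table}[h]
\caption{Scales of the landmark-free error}\label{tab:num}
\centering
\begin{tabular}{cccc}
\hline
$T$ (s)&$L_T$ (s)&$F$ (m/s$^2$)&$B_T$ (m/s$^2$)\\
\hline
$10^2$&$5.6$&$1.6\times10^{-3}$&$9.4\times10^{-4}$\\
$10^4$&$8.5$&$1.6\times10^{-4}$&$1.8\times10^{-4}$\\
$10^6$&$12.9$&$1.6\times10^{-5}$&$3.3\times10^{-5}$\\
\hline
\end{tabular}
\end{table}

The $T^{-4/11}$ term is comparable to $F$ throughout this range and overtakes it within hours. For these values the logarithmic regime begins only near $10^{39}$ s. Theorem~\ref{thm:log} thus describes the limit in principle, while Theorem~\ref{thm:main} and \eqref{eq:poly} describe flights of realistic length.

\section{Conclusion}\label{sec:concl}

On bounded flights with white, bias-free IMU noise, the magnitude of gravity can be estimated consistently without the landmarks assumed in \cite{hashim}. The optimal error eventually decays like $(\log T)^{-4}$, and exact fixes improve this order only if their period is at most of order $q^{-2}\log T$. The sharp leading constant remains open, as does the exact exponent of the dependence on $q^2\Delta$. The optimal window also uses the bounds on the noise and the motion, and adaptation to unknown bounds has not been treated.

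\section*{Appendix\\Proof of Lemma~\ref{lem:parity}}

For $v<10$ the bound exceeds $1$, so let $v\ge10$. Let $f$ be the $\mathcal N(0,v)$ density. Each parity has probability $1/2$, so
\[
p_+(z)-p_-(z)=2^{1-k}\sum_{j=0}^k(-1)^j\binom kjf(z-\pi j).
\]
The sum is a difference of order $k$ with step $\pi$. Its $L^1$ norm is therefore at most $\pi^k\|f^{(k)}\|_1$. With $H_k$ the probabilists' Hermite polynomial and $Z$ standard normal,
\[
\|f^{(k)}\|_1=v^{-k/2}\,\E|H_k(Z)|\le(k!/v^k)^{1/2}\le(k/v)^{k/2}.
\]
Since $k\le v/10$ and $\pi^2<10$,
\[
\TV(p_+,p_-)\le\Big(\frac{\pi^2k}{4v}\Big)^{k/2}\le2^{-k}\le2^{1-v/10}.
\]

\end{document}
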